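# A Third-Order Analysis of Consistent Learning via the Disagreement Coefficient

Claude

*Autonomous unpublished manuscript*

## 1 Definitions

Let $\mathbb C$ be a class of binary classifiers on $\mathcal X$ with VC dimension at most $d$, where $d\ge1$. Examples $x_1,x_2,\dots$ are drawn independently from a distribution $\mathcal D$ and labeled by a target $f\in\mathbb C$. Write $E_h=\{x:h(x)\ne f(x)\}$ and $er(h)=\mathbb P(E_h)$, and let $V_n$ be the set of $h\in\mathbb C$ consistent with the first $n$ examples. We make the usual assumption that the suprema and events below are measurable.

Put $B(f,r)=\{h\in\mathbb C:er(h)\le r\}$ and $DIS(B(f,r))=\bigcup_{h\in B(f,r)}E_h$. The *disagreement coefficient* (Hanneke, 2007) is
$$\theta_f(r_0)=\sup_{r>r_0}\frac{\mathbb P(DIS(B(f,r)))}{r}.$$
We abbreviate $\theta_f=\theta_f(r_n)$, where $r_n=(d+\ln(1/\delta))/n$. Hanneke (2009) showed that with probability at least $1-\delta$, all $h\in V_n$ satisfy
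$$er(h)\le\frac{24}{n}\Big(d\ln(880\theta_f)+\ln\frac{12}{\delta}\Big).\tag{1}$$
A bound of the same order follows from Giné and Koltchinskii (2006). Later work replaced $\theta_f$ by other complexity measures, without determining the constants (Bshouty, Li, and Long, 2009; Hanneke, 2016a; Zhivotovskiy, 2017; Zhivotovskiy and Hanneke, 2018).

Constants have received more attention in the distribution-free setting (Shawe-Taylor, Anthony, and Biggs, 1993; Catoni, 2004; Leboeuf, LeBlanc, and Marchand, 2021). In particular, the argument of Komlós, Pach, and Woeginger (1992) shows that, for fixed $d$ and $\delta$ and small $\varepsilon$,
$$\frac d\varepsilon\Big(\ln\frac1\varepsilon+2\ln\ln\frac1\varepsilon+O(1)\Big)\tag{2}$$
examples force every consistent classifier to have error below $\varepsilon$.

We look for the smallest function of $d,\theta_f,\delta,n$ that can replace the right side of (1), including its lower-order terms. It is governed by the following quantity.

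**Definition 1.** *For $\theta\ge2$ and $\delta\in(0,1)$, let $T=T(d,\theta,\delta)$ be the unique solution $T\ge d$ of*
$$(e\theta T/d)^d\,e^{-T}=\delta,$$
*and let $y=\ln\theta+\frac1d\ln\frac1\delta$.*

Equivalently, $g=T/d$ solves $g-\ln g=1+y$. This gives $T\ge2d$ and $T>d+\ln(1/\delta)$. Since $e^{\sqrt{2y}}\ge1+y+\sqrt{2y}$, it also gives $g\le1+y+\sqrt{2y}$, and hence
$$y+1+\ln(1+y)\ \le\ \frac Td\ \le\ y+1+\ln\big(1+y+\sqrt{2y}\big).\tag{3}$$

Section 2 proves that (1) can be replaced by $(T+3)/n$, with $\theta=\max\{2,\theta_f\}$. Section 3 proves that, for $\delta\le1/4$ and $n$ sufficiently large, no bound in these parameters can be smaller by more than $O(\ln(2d)+d\,y^{-1/5})/n$. For such $\delta$ and $n$, the optimal bound is therefore
$$\frac dn\big(y+\ln y+1+o(1)\big)$$
as $d$ and $y$ tend to infinity, at any relative speed. When $y\ge d^5$, the optimal bound is $T/n$ up to an additive $O(\ln(2d))/n$.

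The upper bound holds for a smaller coefficient than $\max\{2,\theta_f\}$, in which several regions take the place of the single region of disagreement.

**Definition 2.** *Let $\gamma\in[0,1)$. A countable family $\mathcal W$ of measurable sets is a $\gamma$-cover at radius $r$ if each $h\in B(f,r)$ has some $W\in\mathcal W$ with $\mathbb P(E_h\setminus W)\le\gamma r$. The covering coefficient is*
$$\theta_{f,\gamma}(r_0)=\sup_{r>r_0}\ \inf_{\mathcal W}\Big(\sum_{W\in\mathcal W}\max\Big\{2,\frac{\mathbb P(W)}r\Big\}^d\Big)^{1/d},$$
*where the infimum is over $\gamma$-covers at radius $r$.*

The cover $\{DIS(B(f,r))\}$ shows that $2\le\theta_{f,\gamma}(r_0)\le\max\{2,\theta_f(r_0)\}$. The idea of leaving a small part of each error region uncovered comes from Zhang and Chaudhuri (2014), and was applied to consistent learners by Hanneke (2016a).

## 2 Upper Bounds for Every Consistent Classifier

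**Theorem 1.** *(a) Let $\gamma\in[0,1)$, $(1-\gamma)n\varepsilon\ge d$ and $\theta\ge\theta_{f,\gamma}(\varepsilon)$. Then*
$$\mathbb P\big(\exists h\in V_n:er(h)\ge\varepsilon\big)\le\frac4{1-\gamma}\Big(\frac{e\theta n\varepsilon}d\Big)^de^{-(1-\gamma)n\varepsilon}.\tag{4}$$

*(b) Let $\delta\in(0,1)$ and $\theta\ge\theta_{f,0}(r_n)$; for instance, $\theta=\max\{2,\theta_f\}$. With probability at least $1-\delta$, every $h\in V_n$ satisfies*
$$er(h)<\frac{T(d,\theta,\delta)+3}n.\tag{5}$$

*Proof.* We first use a sample $S=(x_1,\dots,x_N)$ whose size $N$ is an independent Poisson variable of mean $n$. The main step is a ghost-sample count (Vapnik and Chervonenkis, 1971), summed over all sizes of the ghost sample. It is analogous to identities for random convex hulls due to Efron (1965), Buchta (2005), and Beermann and Reitzner (2015).

Let $\mathcal A$ be a family of measurable subsets of a set $W$, with VC dimension at most $d$. We claim that
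$$\mathbb E\sup_{A\in\mathcal A:\,A\cap S=\emptyset}e^{n\mathbb P(A)}\le\sum_{i=0}^d\frac{(n\mathbb P(W))^i}{i!},\tag{6}$$
where an empty supremum is $0$.

Let $p_{m,j}$ be the probability that some $A\in\mathcal A$ contains none of $x_1,\dots,x_m$ and all of $x_{m+1},\dots,x_{m+j}$. Conditioning on the first $m$ points gives
$$p_{m,j}\ge\mathbb E\sup\{\mathbb P(A)^j:A\in\mathcal A,\ x_1,\dots,x_m\notin A\}.$$
Let $\Pi$ be the number of distinct sets $\{i\le N:x_i\in A\}$ with $A\in\mathcal A$. By exchangeability, $\mathbb E[\Pi\mid N]=\sum_j\binom Njp_{N-j,j}$. Hence
$$\mathbb E\,\Pi=\sum_{m\ge0}e^{-n}\frac{n^m}{m!}\sum_{j\ge0}\frac{n^j}{j!}\,p_{m,j},$$
which is at least the left side of (6). On the other hand, the number $N_W$ of examples in $W$ is Poisson with mean $n\mathbb P(W)$, and $\Pi\le\sum_{i\le d}\binom{N_W}i$ by Sauer's lemma. Since $\mathbb E\binom{N_W}i=(n\mathbb P(W))^i/i!$, this proves (6).

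Now let $Y(r)$ be the supremum of $e^{n\,er(h)}$ over the $h\in B(f,r)$ consistent with $S$. Fix a $\gamma$-cover $\mathcal W$ at radius $r$. Each such $h$ has $er(h)\le\gamma r+\mathbb P(E_h\cap W)$ for some $W\in\mathcal W$. Apply (6) to $\{E_h\cap W:h\in\mathbb C\}$ for each $W$, and sum. With $w=\max\{2,\mathbb P(W)/r\}$ we have $(n\mathbb P(W))^i\le w^d\,2^{i-d}(nr)^i$ for $i\le d$. Taking the infimum over covers, we obtain for all $r>\varepsilon$
$$\mathbb E\,Y(r)\le\theta^de^{\gamma nr}\sum_{i=0}^d2^{i-d}\frac{(nr)^i}{i!}.$$

Suppose some $h$ consistent with $S$ has error $\rho\ge\varepsilon$. Then $Y(r)\ge e^{n\rho}$ for $r\ge\rho$, so $\int_\varepsilon^\infty ne^{-nr}Y(r)\,dr\ge1$. Write $u=(1-\gamma)n\varepsilon$. By Markov's inequality, such an $h$ exists with probability at most
$$\begin{aligned}
\theta^d\sum_{i=0}^d2^{i-d}\int_{n\varepsilon}^\infty e^{-(1-\gamma)v}\frac{v^i}{i!}\,dv
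&=\theta^d\sum_{i=0}^d\frac{2^{i-d}}{(1-\gamma)^{i+1}}\,e^{-u}\sum_{j=0}^i\frac{u^j}{j!}\\
&\le\frac2{1-\gamma}\Big(\frac{e\theta n\varepsilon}d\Big)^de^{-u}.
\end{aligned}\tag{7}$$
The last step uses $\sum_{j\le d}u^j/j!\le(eu/d)^d$ for $u\ge d$. Up to this point, $n$ need not be an integer.

For integer $n$ we have $\mathbb P(N\le n)\ge1/2$ (Teicher, 1955). The event $N\le n$ is independent of $V_n$, and on it every member of $V_n$ is consistent with $S$. Doubling (7) therefore proves (a).

For (b), take $\gamma=0$ and $\varepsilon=(T+3)/n>r_n$. As $T\ge2d$, the right side of (4) equals $4\delta(1+3/T)^de^{-3}\le4e^{-3/2}\delta<\delta$. ∎

For example, when $d=100$, $\theta_f=10$ and $\delta=0.01$, bound (1) is about $22000/n$, while (5) is below $500/n$. Covers with many regions can also improve the order of the bound.

**Corollary 1.** *Suppose that for each $r>r_n$, the ball $B(f,r)$ contains at most $M$ classifiers such that every member of the ball disagrees with one of them with probability at most $r/2$. Then with probability at least $1-\delta$, every $h\in V_n$ satisfies*
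$$er(h)\le\frac4n\Big(\ln M+d\ln8+\ln\frac8\delta\Big).$$

*Proof.* The error regions of these classifiers form a $\frac12$-cover, and each has probability at most $r$. Thus $\theta_{f,1/2}(r_n)^d\le2^dM$. Since $2ev\le8e^{v/4}$ for all $v$, the right side of (4) is at most $8M\,8^de^{-n\varepsilon/4}$. Set this equal to $\delta$. ∎

This removes the factor $\sqrt{\log(1/\varepsilon)}$ from the sample size bound of Bshouty, Li, and Long (2009). Kupavskii and Zhivotovskiy (2020) constructed $\varepsilon$-nets of the corresponding size $O((d+\log M)/\varepsilon)$, and the device of working inside the error region of each center is taken from their proof.

## 3 Lower Bounds for Consistent Classifiers

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $d\ge1$, $\theta\ge2$, $\delta\in(0,1/4]$ and $n\ge\max\{\theta T,4T^3\}$. Then there are a finite space $\mathcal X$, a class $\mathbb C$ of VC dimension at most $d$, a distribution, and a target with $\theta_f(0)\le\theta$, such that with probability greater than $\delta$ some $h\in V_n$ has*
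$$er(h)\ge\frac1n\Big(T-C\big(\ln(2d)+d\,y^{-1/5}\big)\Big).$$

We again begin with a Poisson model. A *system* is a finite set with positive weights $\lambda(x)$, together with a family $\mathcal A$ of its subsets. Its *dimension* is the VC dimension of $\mathcal A\cup\{\emptyset\}$. Each point is *hit* independently with probability $1-e^{-\lambda(x)}$. A set *survives* if none of its points is hit, and the system *succeeds* if some member of $\mathcal A$ survives.

To approach (7), we need nearly as many distinct ways of surviving as Sauer's lemma allows, and they must seldom occur together. Slowly branching trees provide this when success is rare. For large $\theta$, we then superimpose many nearly independent copies of a forest without raising the dimension, by placing them on the codewords of a Reed–Solomon code (Reed and Solomon, 1960). The calculation on trees is in the spirit of moment arguments for percolation (Lyons, 1992).

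A *root path* in a rooted forest consists of a vertex and all its ancestors. We will use the following fact.

$(*)$ *Among any $k+1$ vertices of a rooted forest, there is a subset of size at least $k$ that is not cut out by any union of at most $k$ root paths.*

Indeed, if one of the vertices is an ancestor of another, omit the ancestor. Otherwise take all $k+1$.

**Lemma 1.** *There is a universal $c_1>0$ such that the following holds. Let $k\ge1$ and $1/a\ge k$ be integers, and suppose that*
$$\tau\ge2,\qquad\tau\ge64k^2\log_2\tau,\qquad14k^2\le L/\tau\le e^{\tau/(2k)}.$$
*Then there is a rooted forest, with all vertex weights equal to $a$ and total weight at most $L$, in which some union of $k$ root paths of total weight at least $\tau$ survives with probability at least $c_1k^{-2}L^ke^{-\tau}/k!$.*

*Proof.* Put $\ell=32k$. Form a *crown* from the complete binary tree with $J$ levels by replacing each node with a path of $\ell/a$ vertices, called a *segment*. The crown has weight $m=\ell(2^J-1)$. Choose the least $J$ for which $m\ge2\tau$. Then $m\le4\tau+\ell\le5\tau$ and $2^J\le\tau$, so $kJ\ell\le\tau/2$.

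For a vertex $v$ of the crown, let $z(v)$ be the weight of its strict ancestors, and let $i(v)$ be the number of them in its own segment. Call $v$ *reached* if its strict ancestors survive. Let $F_v$ be the event that $v$ is hit and is the only reached vertex at its depth. On $F_v$ no deeper vertex is reached, so these events are pairwise disjoint.

At the depth of $v$, at most $2^{r-1}$ vertices have a root path that differs from that of $v$ in exactly the last $r$ segments. Given that $v$ is reached and hit, each of them is reached with probability $e^{-(r-1)\ell-a\,i(v)}$. A union bound gives
$$\mathbb P(F_v)\ge(1-e^{-a})\,e^{-z(v)}\,(1-\beta(v)),\qquad\text{where }\beta(v)=2e^{-a\,i(v)}.\tag{8}$$

Let $v$ be uniform on the crown. Then $i(v)$ is uniform on $\{0,\dots,\ell/a-1\}$, so
$$\mathbb E\,\beta(v)\le\frac{2a}{\ell(1-e^{-a})}\le\frac4\ell=\frac1{8k}.$$
Also $\mathbb E[J\ell-z(v)]\le\ell\sum_{r=1}^Jr\,2^{J-r}/(2^J-1)\le2\ell$. Two applications of Markov's inequality show that at least half of the $(m/a)^k$ tuples $(v_1,\dots,v_k)$ satisfy both
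$$\sum_j\beta(v_j)\le\frac12\qquad\text{and}\qquad kJ\ell-8k\ell\le\sum_jz(v_j)<kJ\ell.$$
Hence there is an integer $b\in[0,\tau/2]$ such that at least $(m/a)^k/(16k\ell)$ of these tuples have $\sum_jz(v_j)\in[b,b+1)$.

Take $k$ independent crowns. For each of these tuples, consider the event that $F_{v_j}$ occurs in the $j$th crown for every $j$. By (8) and $(1-e^{-a})^k\ge a^k/2$, its probability is at least $a^ke^{-b-1}/4$. The events are disjoint. So the crowns contain surviving root paths, at most one in each, of total weight at least $b$, with probability at least
$$\frac{m^ke^{-b-1}}{64k\ell}.\tag{9}$$

Let $s$ be the least multiple of $a$ with $ks+b\ge\tau$. Then $ks+b\le\tau+1$ and $\tau/(2k)\le s\le2\tau/k\le m/k$. Each tree of our forest is a path of weight $s$, called its *stem*, followed by a crown. Use $R=\lfloor x\rfloor$ trees, where $x=L/(s+m)$. Since $2\tau\le s+m\le7\tau$, the hypotheses give $x\ge2k^2$ and $Re^{-s}\le1/2$. Exactly $k$ stems survive with probability
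$$\binom Rke^{-ks}(1-e^{-s})^{R-k}\ge\frac{(x-k)^k}{2\,k!}e^{-ks}\ge\frac{x^k}{4\,k!}e^{-ks}.$$
The crowns are independent of the stems, so we may multiply this by (9). The lemma follows from $(xm)^k\ge L^k(1+1/k)^{-k}\ge L^k/e$ and $\tau\le ks+b\le\tau+1$. ∎

**Lemma 2.** *There are universal $c_2,g_0>0$ such that the following holds. Let $\theta\ge2$ and $g\ge\max\{g_0,\ln\theta\}$, let $k$ be an integer with $1\le k\le g^{1/4}$, and put $t=kg$. Then there is a system of dimension at most $k$ and total weight at most $\Lambda=(1-\frac1{4k})\theta t$, all of whose sets weigh at least $t$, which succeeds with probability at least*
$$\frac\mu{1+e^{1/t}\mu},\qquad\text{where }\mu=c_2k^{-4}(e\theta g)^ke^{-t}.\tag{10}$$

*Proof.* Since $k!\le e\sqrt k\,(k/e)^k$, we have $\Lambda^k/k!\ge(e\theta g)^k/(4\sqrt k)$. The fraction in (10) increases with $\mu$. It is thus enough to prove the bound with $\mu$ replaced by a constant multiple of $k^{-3}\Lambda^ke^{-t}/k!$. We take $g_0$ large and distinguish two cases.

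*Case 1: $\theta\ge t^8$.* By Bertrand's postulate there is a prime $q\in[\theta^{3/4},2\theta^{3/4}]$. Apply Lemma 1 with $\tau=t$, $L=\Lambda/q$ and $a=1/(k\lceil t\rceil)$. Its hypotheses hold because $g\ge64k\log_2t$ for large $g$, and
$$14k^2\le\tfrac38t^2\le L/\tau\le\theta^{1/4}\le e^{g/2}.$$
The forest has at most $L/a\le2\theta^{1/4}t^3\le q$ vertices, so we can identify its vertex set with some $I\subseteq\mathbb F_q$.

Give weight $a$ to each point of $I\times\mathbb F_q$. The total weight is at most $qL=\Lambda$. Each of the $q^k$ polynomials $P$ of degree less than $k$ defines a *block* $\{(v,P(v)):v\in I\}$, which we regard as a copy of the forest. Two blocks share at most $k-1$ points. Let $\mathcal A$ consist of the unions of at most $k$ root paths of a single block that weigh at least $t$.

Consider any $k+1$ points. If no block contains them all, no member of $\mathcal A$ does. If some block contains them all, then $(*)$ gives a subset of at least $k$ of them that no set from this block cuts out. No set from another block contains $k$ of these points, and neither does the empty set. So the dimension is at most $k$.

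Let $p$ be the probability that a given block succeeds, meaning that one of its sets survives. For two blocks, these events are independent given the states of the shared points. The conditional probability of either event is largest when all the shared points survive, and it is then at most $e^{ak}p\le e^{1/t}p$. So both blocks succeed with probability at most $e^{1/t}p^2$. If $Z$ is the number of successful blocks, it follows that
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\mathbb EZ}{1+e^{1/t}\,\mathbb EZ}.$$
By Lemma 1, $\mathbb EZ=q^kp\ge c_1k^{-2}\Lambda^ke^{-t}/k!$, as required.

*Case 2: $\theta<t^8$.* Put $\tau=t/(30k^2)$, $w=t-\tau+1$ and $L=\Lambda-w$. Since $w\le t\le2\Lambda/3$,
$$\sum_{j=1}^k\binom kjL^jw^{k-j}=\Lambda^k-w^k\ge\Lambda^k/3.$$
Choose $j\in\{1,\dots,k\}$ whose term is at least $\Lambda^k/(3k)$. Apply Lemma 1 with $j$ in place of $k$ and $a=1/k$. Its hypotheses hold for large $g$, because $g^{3/4}/30\le\tau\le g$, $j^2\le\sqrt g$, and
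$$15k^2\le L/\tau\le30g^{11}\le e^{\sqrt g/60}\le e^{\tau/(2j)}.$$

Add a set $G$, disjoint from the forest, of total weight $w$ and with each point weighing at most $1/k$. A member of $\mathcal A$ is the union of two parts: $G$ with at most $k-j$ points removed, and a union of at most $j$ root paths of total weight at least $\tau$. Every member weighs at least $w-1+\tau=t$.

Consider any $k+1$ points. If $j+1$ of them lie in the forest, then $(*)$ gives a nonempty subset of those that is not cut out. Otherwise $k-j+1$ of them lie in $G$. No member of $\mathcal A\cup\{\emptyset\}$ omits these and contains the other $j\ge1$ points. So the dimension is at most $k$.

The number of hit points in $G$ is stochastically dominated by a Poisson variable of mean $w$. The system therefore succeeds with probability at least
$$\frac{e^{-w}w^{k-j}}{(k-j)!}\cdot\frac{c_1L^je^{-\tau}}{j^2\,j!}\ge\frac{c_1}{3ek^3}\cdot\frac{\Lambda^ke^{-t}}{k!}.\qquad∎$$

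*Proof of Theorem 2.* Write $g_*=T/d\ge y$. We will choose a large universal constant $C_1$, and then a large universal constant $g_1$. If $g_*<g_1$, a sufficiently large $C$ makes the asserted bound nonpositive, and $\mathbb C=\{f\}$ suffices. So assume $g_*\ge g_1$. We first prove the following statement.

$(**)$ *For some $t\le T$ with $T-t=O(\ln(2d)+d\,y^{-1/5})$, there is a system of dimension at most $d$ and total weight at most $\theta t$, all of whose sets weigh at least $t$, which succeeds with probability at least $2\delta$.*

Let $k_0=\lfloor(g_*/2)^{1/4}\rfloor$. Every $g\in[g_*-\ln g_*,\,g_*]$ satisfies $g\ge\max\{\ln\theta,g_*/2\}$, so Lemma 2 applies to it with any $k\le k_0$. The function $g-\ln(e\theta g)$ has derivative at least $1/2$ on this interval, and equals $\frac1d\ln\frac1\delta$ at $g_*$. The parameter in (10) thus satisfies
$$\mu\ge c_2k^{-4}\,\delta^{k/d}\,e^{k(g_*-g)/2}.\tag{11}$$
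Also, if $\mu\ge8\eta$ with $\eta\le1/4$, then the probability in (10) is at least $8\eta/(1+12\eta)\ge2\eta$.

If $d\le k_0$, take $k=d$ and $g=g_*-C_1\ln(2d)/d$. For large $C_1$, (11) gives $\mu\ge8\delta$. This proves $(**)$ with $t=T-C_1\ln(2d)$.

If $d>k_0$, let $K=\lceil d/k_0\rceil\le2d/k_0$, and split $d$ into integers $k_1,\dots,k_K$ that are as equal as possible. Then
$$\frac{k_0}4\le\frac d{2K}\le k_i\le\min\Big\{k_0,\frac{2d}K\Big\}.$$
Take $g=g_*-C_1(\ln g_*)/k_0$, and apply Lemma 2 to each $k_i$, using disjoint ground sets. Write $t_i=k_ig\le g_*^{5/4}$ and $\delta_i=\delta^{k_i/d}$. For large $C_1$, (11) gives $\mu_i\ge g_*^3\delta_i$.

Put $t=dg-12K$. Let $\mathcal A$ consist of the unions of at most one set from each system that weigh at least $t$. The dimension is at most $\sum_ik_i=d$. Since $g\ge96$, the total weight is at most $(1-\frac1{4k_0})\theta dg\le\theta t$. Moreover,
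$$T-t=O\big(d\,g_*^{-1/4}\ln g_*\big)=O\big(d\,y^{-1/5}\big).$$

It remains to bound the probability of success. If $\ln(1/\delta)\ge4K$, then each $\delta_i\le e^{-2}$, and all $K$ systems succeed with probability at least $\prod_i2\delta_i\ge2\delta$. Otherwise each $\delta_i\ge e^{-8}$, so $\mu_i\ge t_i$. By (10), the $i$th system then fails with probability at most
$$1/\mu_i+e^{1/t_i}-1\le3/t_i.$$
The sum of $t_i$ over the failed systems has mean at most $3K$, so it is at most $12K$ with probability at least $3/4\ge2\delta$. On that event a member of $\mathcal A$ survives. This proves $(**)$.

Finally, we pass to a sample of fixed size. Put $n'=n(1+1/T)\ge\theta t$. Give each point $x$ of the system probability $\lambda(x)/n'$, and put the remaining probability on one new point. Let $f$ be negative everywhere, and let $\mathbb C$ consist of $f$ and the classifiers whose positive sets belong to $\mathcal A$. For $r<t/n'$ we have $B(f,r)=\{f\}$. For $r\ge t/n'$, the region of disagreement has probability at most $\theta t/n'\le\theta r$. Hence $\theta_f(0)\le\theta$.

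A Poisson number $N$ of examples, with mean $n'$, reproduces the hits of the system. By the Chernoff bound,
$$\mathbb P(N<n)\le e^{-(n'-n)^2/(2n')}\le e^{-n/(4T^2)}\le e^{-T}<\delta.$$
So with probability greater than $\delta$, the system succeeds and $N\ge n$. In that case $V_n$ contains a classifier of error at least $t/n'\ge(t-1)/n$. ∎

The same construction gives the first three terms of the distribution-free sample size.

**Corollary 2.** *Let $n(\varepsilon,\delta,d)$ be the least $n$ such that, for every class of VC dimension at most $d$, every distribution and every target, all $h\in V_n$ have $er(h)<\varepsilon$ with probability at least $1-\delta$. For $\delta\le1/4$ and $\varepsilon$ sufficiently small in terms of $d$ and $\delta$,*
$$n(\varepsilon,\delta,d)=\frac1\varepsilon\Big(d\ln\frac1\varepsilon+d\ln\ln\frac1\varepsilon+d+\ln\frac1\delta+O(\ln(2d))\Big),$$
*with a universal implied constant.*

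*Proof.* Take $\theta=1/\varepsilon$, which always bounds $\theta_f(\varepsilon)$. By (4) and the calculation for Theorem 1(b), any $n\ge(T+3)/\varepsilon$ suffices.

For the lower bound, use $(**)$ with $n'=t/\varepsilon$ and $n=\lfloor(t-1)/\varepsilon\rfloor$. Every classifier other than $f$ now has error at least $\varepsilon$, and $\mathbb P(N<n)\le e^{-1/(2\varepsilon t)}<\delta$ for small $\varepsilon$. So this $n$ does not suffice, and neither does any smaller one.

As $\varepsilon\to0$ we have $d\,y^{-1/5}\to0$, and (3) gives $T=d\ln\frac1\varepsilon+d\ln\ln\frac1\varepsilon+d+\ln\frac1\delta+o(1)$. ∎

Thus, for random sampling, the coefficient $2$ in (2) should be $1$, and the constant that follows it is $1+O(\ln(2d/\delta)/d)$.

## 4 Extending to Other Learning Algorithms

As Hanneke (2009) observed for (1), a bound of this kind can be applied to a smaller class when more is known about the algorithm. If the output always lies in a fixed subclass containing $f$, Theorem 1 holds with the dimension and covering coefficient of that subclass.

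The argument also covers algorithms that allow some training mistakes.

**Corollary 3.** *Let $k\ge1$, $n\varepsilon\ge d+k$ and $\theta\ge\theta_{f,0}(\varepsilon)$. The probability that some $h\in\mathbb C$ with $er(h)\ge\varepsilon$ makes at most $k$ mistakes on the first $n$ examples is at most*
$$4\Big(\frac{e\theta(n\varepsilon-k)}d\Big)^d\Big(\frac{en\varepsilon}k\Big)^ke^{-n\varepsilon}.$$

*Proof.* Take a Poisson sample of mean $n$, and delete each example independently with probability $\rho=k/(n\varepsilon)$. If the sample admits such an $h$, then all its mistakes are deleted with conditional probability at least $\rho^k$. The remaining sample is Poisson with mean $(1-\rho)n$. Apply (7) to it with $\gamma=0$ and divide by $\rho^k$. Passing to a sample of fixed size costs a factor of $2$, as before. ∎

For example, this applies to empirical risk minimization after an adversary has changed at most $k/2$ labels.

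Theorem 2 concerns the worst instance with the given parameters and the worst consistent classifier. It does not apply to arbitrary learners, which can attain error $O((d+\ln(1/\delta))/n)$ (Hanneke, 2016b). When $y$ stays bounded, its error term has the same order as $T$. In that regime the optimal coefficient of $d/n$ is not determined here.

## Bibliography

- Beermann, M. and Reitzner, M. (2015). Beyond the Efron–Buchta identities: distributional results for Poisson polytopes. *Discrete & Computational Geometry*, **53**.
- Bshouty, N. H., Li, Y., and Long, P. M. (2009). Using the doubling dimension to analyze the generalization of learning algorithms. *Journal of Computer and System Sciences*, **75**.
- Buchta, C. (2005). An identity relating moments of functionals of convex hulls. *Discrete & Computational Geometry*, **33**.
- Catoni, O. (2004). Improved Vapnik Cervonenkis bounds. arXiv:math/0410280.
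- Efron, B. (1965). The convex hull of a random set of points. *Biometrika*, **52**.
- Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, **34**.
- Hanneke, S. (2007). A bound on the label complexity of agnostic active learning. In *24th International Conference on Machine Learning*.
- Hanneke, S. (2009). A refined analysis of PAC learning via the disagreement coefficient: working notes. Carnegie Mellon University.
- Hanneke, S. (2016a). Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, **17**.
- Hanneke, S. (2016b). The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, **17**.
- Komlós, J., Pach, J., and Woeginger, G. (1992). Almost tight bounds for ε-nets. *Discrete & Computational Geometry*, **7**.
- Kupavskii, A. and Zhivotovskiy, N. (2020). When are epsilon-nets small? *Journal of Computer and System Sciences*, **110**.
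- Leboeuf, J.-S., LeBlanc, F., and Marchand, M. (2021). Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062.
- Lyons, R. (1992). Random walks, capacity and percolation on trees. *Annals of Probability*, **20**.
- Reed, I. S. and Solomon, G. (1960). Polynomial codes over certain finite fields. *Journal of the Society for Industrial and Applied Mathematics*, **8**.
- Shawe-Taylor, J., Anthony, M., and Biggs, N. L. (1993). Bounding sample size with the Vapnik–Chervonenkis dimension. *Discrete Applied Mathematics*, **42**.
- Teicher, H. (1955). An inequality on Poisson probabilities. *Annals of Mathematical Statistics*, **26**.
- Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, **16**.
- Zhang, C. and Chaudhuri, K. (2014). Beyond disagreement-based agnostic active learning. In *Advances in Neural Information Processing Systems*.
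- Zhivotovskiy, N. (2017). Optimal learning via local entropies and sample compression. In *30th Conference on Learning Theory*.
- Zhivotovskiy, N. and Hanneke, S. (2018). Localization of VC classes: beyond local Rademacher complexities. *Theoretical Computer Science*, **742**.
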